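# Policy Gradient Attains the Minimax Rate for Global Optimality without Fisher Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient methods find an $\epsilon$-stationary point with $O(\epsilon^{-3})$ trajectories, but a stationary policy can be far from optimal. For general smooth parameterizations, the standard $\tilde O(\epsilon^{-2})$ guarantees of global optimality require a uniformly non-degenerate Fisher matrix, which excludes even tabular softmax policies. Without this requirement, the standard bound is $O(\epsilon^{-6})$.

We give a polynomial-time natural policy gradient method, PACE, that needs no eigenvalue condition. When the starting distribution covers one optimal policy, PACE finds a policy that is $\epsilon$-optimal up to the compatible approximation error. It uses $\tilde O(\min\{d\epsilon^{-2},\epsilon^{-4}\})$ trajectories, where $d$ is the number of parameters. A lower bound shows that this dependence on $d$ and $\epsilon$ is optimal up to logarithms. The key observation is that the total distance travelled by the trajectory distribution is bounded by the regret, however far the parameters move.

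## 1 Introduction

Policy gradient (PG) methods are the usual choice in reinforcement learning (RL) when the policy is a nonlinear function of a parameter $\theta\in\mathbb R^d$. They improve the expected return $J(\theta)$ using sampled trajectories, and the number of trajectories is their main cost.

Variance reduction lowers this cost by estimating differences between nearby policies. For example, the SHARP algorithm of Salehkaleybar et al. (2022) finds an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) with $O(\epsilon^{-3})$ trajectories. Stationarity, however, stands in for the real goal of a near-maximal return. It can be a weak substitute: every nearly deterministic softmax policy is nearly stationary.

There are two main types of global guarantee for general parameterizations. The first assumes that the Fisher matrix is uniformly positive definite and that the natural gradient predicts the advantage under an optimal policy. It yields $\tilde O(\epsilon^{-2})$ trajectories, including for a SHARP-type update (Fatkhullin et al., 2023). It was recently shown that if these two assumptions hold at every parameter, then every policy in the class is already nearly optimal (arXiv:2612.38297).

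The second type, due to Agarwal et al. (2021), assumes that the score functions approximate the advantage and that the sampling distribution covers a good policy. It has no such defect. However, it gives $O(\epsilon^{-6})$ trajectories, or order $\epsilon^{-4}$ if dependence on $d$ is allowed.

In this paper, we determine the minimax rate under assumptions of the second type, using an algorithm called PACE (Penalized Actor with Checkpointed Estimates). The contributions are the following.

- PACE reaches global $\epsilon$-optimality, up to approximation error, with $\tilde O(d\epsilon^{-2})$ trajectories for any smooth policy class. It requires no eigenvalue condition, no gradient domination, and no coverage of its iterates. The curvature of the parameterization enters this bound only logarithmically.
- A second version uses $\tilde O(\epsilon^{-4})$ trajectories, with no dependence on $d$.
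- Every algorithm needs $\Omega(\min\{d\epsilon^{-2},\epsilon^{-4}\})$ samples, already on contextual bandits with log-linear policies. Thus neither a nonlinear policy nor sequential decisions change the minimax rate in $d$ and $\epsilon$.

Section 2 sets up the problem. Section 3 presents the algorithm and its guarantees. Section 4 compares them with earlier work, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations and problem definition

Consider a Markov decision process (MDP) with countable state space $\mathcal S$, finite action space $\mathcal A$, possibly random rewards in $[0,1]$, discount factor $\gamma\in(0,1)$, and starting distribution $\rho$. We multiply discounted returns by $1-\gamma$, so the value functions $V^\pi$ and $Q^\pi$ lie in $[0,1]$. Let $A^\pi=Q^\pi-V^\pi$ and $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$. Fix a policy $\pi^*$ that is optimal at every state, with values $V^*,Q^*,J^*$.

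We write $\theta$ for $\pi_\theta$ in indices and arguments, and let $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. The goal is to make $J^*-J(\theta)$ small.

Fix an exploratory action distribution $\pi^e$, for example the uniform one, and let $\nu(s,a)=\rho(s)\pi^e(a|s)$. A *trajectory* $\tau$ of a policy $\pi$ is generated as follows.

1. Draw a pair $z=(s_0,a)\sim\nu$ and an independent uniform sign $\sigma$.
2. If $\sigma=+1$, play $a_0=a$. Otherwise draw $a_0$ from $\pi$. Draw all later actions from $\pi$.
3. After each action, stop with probability $1-\gamma$. Let $R(\tau)$ be the last reward observed.

This uses only ordinary episodes started from $\rho$. Let $P_\pi$ be the law of $\tau$, including $z$ and $\sigma$. Let $I(\tau)$ be the set of steps whose action was drawn from $\pi$. The label $Y(\tau)=2\sigma R(\tau)$ and the likelihood ratio satisfy

$$
\mathbb E_{P_\pi}[Y\mid z]=A^\pi(z),\qquad |Y|\le2,\qquad 
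\frac{dP_\theta}{dP_{\theta'}}(\tau)=\prod_{h\in I(\tau)}\frac{\pi_\theta(a_h|s_h)}{\pi_{\theta'}(a_h|s_h)}. \tag{1}
$$

Define the occupancy measure and the gap by

$$
\mu^\pi(s,a)=(1-\gamma)\,\mathbb E_{P_\pi}\sum_{h\in I(\tau)}\mathbf 1\{(s_h,a_h)=(s,a)\},\qquad
\Delta(\theta)=\mathbb E_{P_{\pi^*}}R-\mathbb E_{P_\theta}R .
$$

The mass of $\mu^\pi$ is at most one. We write $\mu^*=\mu^{\pi^*}$. Conditioning on $\sigma$ gives $\Delta(\theta)=\frac12\mathbb E_\nu[Q^*-Q^\theta]+\frac12(J^*-J(\theta))$. This and the performance difference identity (Kakade and Langford, 2002) yield

$$
J^*-J(\theta)\le2\Delta(\theta),\qquad 
\Delta(\theta)=\frac1{1-\gamma}\sum_{s,a}\mu^*(s,a)A^\theta(s,a). \tag{2}
$$

For functions on $\mathcal S\times\mathcal A$, $\|\cdot\|_1$ denotes the $L^1(\nu)$ norm. Total variation distance is denoted by $\mathrm{TV}$.

### 2.2 Natural policy gradient and variance reduction

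Natural policy gradient (NPG; Kakade, 2001) fits $A^\theta$ by a *compatible* function $w^\top\psi_\theta$ (Sutton et al., 2000) and then moves $\theta$ along $w$. In the analysis of Agarwal et al. (2021), NPG takes $O(\epsilon^{-2})$ steps of size $O(\epsilon)$. Each step solves a new regression problem to accuracy $\epsilon$. This costs order $\epsilon^{-2}$ trajectories in fixed dimension and $\epsilon^{-4}$ in general.

Variance reduction replaces these separate estimates by estimates of differences. Its cost is then governed by the length of the optimization path. In parameter space this length can be of order $1/\epsilon$, which leaves an extra factor $1/\epsilon$. We instead measure length by total variation between trajectory laws, and choose updates that keep this length logarithmic in $1/\epsilon$.

## 3 The PACE Algorithm

PACE runs in phases. Phase $k$ starts at a checkpoint $\vartheta_k$ and uses a fixed estimate $F_k$ of $A^{\vartheta_k}$. Let $\hat A_k$ be $F_k$ clipped to $[-1,1]$, and let $I_H(\tau)=I(\tau)\cap\{0,\dots,H-1\}$. Define

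$$
\mathcal L_k(\theta,w)=\mathbb E_{\tau\sim P_{\vartheta_k}}\Big[\,|w^\top\psi_\theta(z)-\hat A_k(z)|+\lambda\sum_{h\in I_H(\tau)}|w^\top\psi_\theta(s_h,a_h)|\,\Big], \tag{3}
$$

$$
\mathcal D_k(\theta)=\mathbb E_{\tau\sim P_{\vartheta_k}}\min\Big\{1,\sum_{h\in I_H(\tau)}\Big|\log\frac{\pi_\theta(a_h|s_h)}{\pi_{\vartheta_k}(a_h|s_h)}\Big|\Big\}. \tag{4}
$$

The first term of (3) fits the advantage. The second penalizes the speed at which the direction $w$ changes the trajectory law. The quantity (4) measures the distance from the checkpoint. We write $\hat{\mathcal L}_k$ and $\hat{\mathcal D}_k$ for the corresponding averages over the current batch of $m$ trajectories from $P_{\vartheta_k}$.

Algorithm 1 has a *shared-batch* version, which skips line 3, and a *fresh-batch* version. When the policy has moved far enough (line 4), a new phase begins. Its estimate is an earlier estimate plus a fitted difference (line 6). The update direction solves a convex problem (line 8).

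> **Algorithm 1: PACE**
>
> 1. Set $k=0$, $\vartheta_0=\theta_0$, $F_0=\mathrm{Fit}(\theta_0,\varnothing,1)$. Draw a batch from $P_{\vartheta_0}$.
> 2. **For** $t=0,\dots,T-1$:
> 3. &emsp;(Fresh-batch version only.) Draw a new batch from $P_{\vartheta_k}$.
> 4. &emsp;**If** $\hat{\mathcal D}_k(\theta_t)>3\delta$:
> 5. &emsp;&emsp;Set $k\leftarrow k+1$ and $\vartheta_k=\theta_t$. If $k=M$, leave the loop.
> 6. &emsp;&emsp;With $g_k$ the largest power of two dividing $k$, set $F_k=F_{k-g_k}+\mathrm{Fit}(\vartheta_k,\vartheta_{k-g_k},\min\{1,9g_k\delta\})$.
> 7. &emsp;&emsp;Draw a new batch from $P_{\vartheta_k}$.
> 8. &emsp;Let $u_t$ minimize $\hat{\mathcal L}_k(\theta_t,w)$ over $\|w\|\le W$, to additive accuracy $\delta$.
> 9. &emsp;Set $\theta_{t+1}=\theta_t+\eta u_t$.
> 10. Let $T'$ be the number of updates made. Return $\theta_t$ with $t$ uniform on $\{0,\dots,T'-1\}$.

Algorithm 2 estimates $A^\theta-A^{\theta'}$, given a bound $v$ on $\mathrm{TV}(P_\theta,P_{\theta'})$. Its cost is proportional to $v$.

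> **Algorithm 2: $\mathrm{Fit}(\theta,\theta',v)$**
>
> 1. Set $d_\alpha=2\min\{d,B^2/\alpha^2\}$, $n=\lceil d_\alpha v/\alpha^2\rceil$, and $x(z)=W(\psi_\theta(z),\psi_{\theta'}(z))\in\mathbb R^{2d}$.
> 2. Draw $\tau_1,\dots,\tau_{n-1}$ from $\frac12(P_\theta+P_{\theta'})$. Record their pairs $z_i$ and the labels $Z_i=2Y(\tau_i)\frac{\varrho_i-1}{\varrho_i+1}$, where $\varrho_i$ is the ratio in (1).
> 3. Define a predictor at a query $z$ as follows. Put $z_n=z$, $x_i=x(z_i)$, and $\omega_1=\dots=\omega_n=1$. For the current weights, write
> $$\Sigma=n\alpha^2\,\mathrm{Id}+\sum_{i\le n}\omega_ix_ix_i^\top,\qquad \ell_i=x_i^\top\Sigma^{-1}x_i .$$
> While some $i$ has $\omega_i^2\ell_i>d_\alpha/n$, halve all such weights simultaneously and recompute. Then predict $x_n^\top\Sigma^{-1}\sum_{i<n}\omega_ix_iZ_i$.
> 4. Repeat lines 2–3 independently $n_0$ times. Return the pointwise median of the predictors.
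>
> If $\theta'=\varnothing$, use $\tau_i\sim P_\theta$, $Z_i=Y(\tau_i)$, and $x(z)=W(\psi_\theta(z),0)$.

**Remark 1.** The labels $Z_i$ have small variance on average, but this variance may concentrate on a few influential data points. The weights $\omega_i$ limit the influence of such points. The labels are bounded by construction, so no assumption on the variance of importance weights is needed.

### 3.1 Convergence Analysis

We make three assumptions in addition to bounded rewards.

**Assumption 1 (Parameterization regularity).** The function $\log\pi_\theta(a|s)$ is twice continuously differentiable in $\theta$, with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le L$ for all $\theta,s,a$. The initial policy satisfies $\pi_{\theta_0}(a|s)\ge e^{-K_0}$ for some $K_0\ge1$.

**Assumption 2 (Compatible approximation).** For every $\theta$ there is $w_\theta$ with $\|w_\theta\|\le W$ such that, for both $\mu=\nu$ and $\mu=\mu^\theta$,
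$$\sum_{s,a}\mu(s,a)\big(A^\theta(s,a)-w_\theta^\top\psi_\theta(s,a)\big)^2\le\zeta^2 .$$

**Assumption 3 (Coverage of one optimal policy).** $\mu^*\le C\nu$ for some $C\ge1$.

The derivative bounds in Assumption 1 are those used for SHARP. Assumption 2 defines the approximation error $\zeta$, which the algorithm need not know. It requires no continuity of $\theta\mapsto w_\theta$. Assumption 3 bounds a distribution mismatch coefficient.

For example, suppose every $Q^\pi$ is linear, with bounded coefficients, in bounded features $\phi$. Take a softmax policy with logits $\phi(s,a)^\top f(\theta^1)+g_{\theta^2}(s,a)$. Assumptions 1 and 2 hold with $\zeta=0$ if $f$ and $g$ have bounded first and second derivatives, the Jacobian of $f$ has a uniformly bounded right inverse, and the initial logits are bounded. Such a class can contain very poor policies and can have a singular Fisher matrix everywhere.

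The following fact holds in every MDP and is the reason for the penalty in (3).

**Lemma 1.** For every $\theta$ and $H\geq 1$,
$$\mathbb E_{P_\theta}\sum_{h\in I_H(\tau)}|A^\theta(s_h,a_h)|\le2H\Delta(\theta).$$

**Remark 2.** For an exact NPG direction, $w^\top\psi_\theta=A^\theta$. The left side of Lemma 1 then bounds the speed, in total variation, of the law of the first $H$ steps. The usual regret analysis bounds the time integral of $\Delta$ by $K_0/(1-\gamma)$. So the exact path has length $O(HK_0/(1-\gamma))$ over all time. An estimated direction can move much faster at states that $\nu$ does not cover. The penalty prevents this, at a cost that the regret can absorb.

To state the result, let
$$B=\max\{1,GW\},\quad \beta=LW^2,\quad \Gamma=\frac C{1-\gamma},\quad\Lambda=\Gamma+B,\quad K=\frac{K_0}{1-\gamma}.$$
Given $\epsilon,p\in(0,1)$, set

$$
\begin{gathered}
\delta=\frac{\epsilon}{36000\Lambda},\qquad H=\Big\lceil\frac{\log(1/\delta)}{1-\gamma}\Big\rceil,\qquad\lambda=\frac1{16\Gamma H},\qquad\eta=\frac\delta{\beta+BH},\\
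T=\Big\lceil\frac K{\eta\Lambda\delta}\Big\rceil,\qquad M=\Big\lceil\frac{32HK}\delta\Big\rceil,\qquad q=1+\lceil\log_2M\rceil,\qquad\alpha=\frac\delta q,\qquad p'=\frac p{2M+T}.
\end{gathered} \tag{5}
$$

Let $n_0$ be the smallest odd integer that is at least $32\log(1/p')$. With $c$ a sufficiently large absolute constant, the batch size is

$$
m=\Big\lceil\frac{cB}\delta\Big(d\log\big(1+\tfrac{60T}\eta\big)+\log\tfrac4{p'}\Big)\Big\rceil\ \text{(shared)},\qquad
m=\Big\lceil\frac{cB^2}{\delta^2}\log\tfrac4{p'}\Big\rceil\ \text{(fresh)}. \tag{6}
$$

**Theorem 1.** Under Assumptions 1–3, with probability at least $1-p$, either version of PACE satisfies
$$\frac1{T'}\sum_{t<T'}\big(J^*-J(\theta_t)\big)\le\epsilon+36000\,q\,\frac{C\zeta}{1-\gamma}.$$
The number of trajectories is at most
$$\tilde O\Big(\frac{K_0B\Lambda^2}{(1-\gamma)^2}\cdot\frac d{\epsilon^2}\Big)\ \text{(shared)},\qquad
\tilde O\Big(\frac{K_0(1+\beta)B^2\Lambda^4}{(1-\gamma)^2}\cdot\frac1{\epsilon^4}\Big)\ \text{(fresh)}.$$
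Here $\tilde O$ hides powers of logarithms of $K_0,\Lambda,1+\beta,1/\epsilon$ and $1/p$. Given routines that sample from $\pi_\theta$ and evaluate $\pi_\theta$ and $\psi_\theta$, the expected number of arithmetic operations and routine calls is polynomial in $d,K_0,\Lambda,\beta,1/\epsilon$ and $\log(1/p)$.

**Theorem 2.** Let $d\ge1$, $W\ge1$, and $\epsilon\le1/16$. There are a log-linear policy class and a family of two-action MDPs satisfying Assumptions 1–3 with $\gamma=1/2$, $G=L=K_0=1$, $C=2$, and $\zeta=0$, with the following property. Any algorithm that observes at most
$$\frac1{512\epsilon^2}\min\Big\{d,\Big\lfloor\frac{W^2}{16\epsilon^2}\Big\rfloor\Big\}$$
transitions has expected suboptimality at least $2\epsilon$ on some MDP in the family. This holds even if it may query arbitrary state-action pairs and output any stationary policy.

Trajectory lengths are independent and geometric with mean $1/(1-\gamma)$. Hence, for $\zeta=0$ and the other constants fixed as in Theorem 2, the minimax sample complexity is
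$$\tilde\Theta\big(\min\{d\epsilon^{-2},\epsilon^{-4}\}\big).$$

**Corollary 1.** If $\zeta=0$, then with probability at least $1-p$, $\frac1{T'}\sum_{t<T'}\|\nabla J(\theta_t)\|\le4GH\epsilon$. In particular, under these assumptions an $\epsilon$-FOSP is found with $\tilde O(d\epsilon^{-2})$ trajectories.

**Remark 3.** Assumption 3 concerns the optimal policy started from the sampling distribution itself. Suppose only that some comparator $\pi'$, started from some $\rho'$, has discounted occupancy at most $C\nu$. Then PACE with $\lambda=0$ and $M=T$ competes with $\pi'$ from $\rho'$, with the error of Theorem 1, using $\tilde O(\min\{d\epsilon^{-3},\epsilon^{-5}\})$ trajectories. We do not know whether this rate is optimal under the weaker assumption.

The proofs are in the appendix.

## 4 Related Work

Shen et al. (2019) and Salehkaleybar et al. (2022) used Hessian-vector products to reach an $\epsilon$-FOSP with $O(\epsilon^{-3})$ trajectories. Paczolay et al. (2024) obtained this rate with defensive importance sampling, which our difference labels also use. Montenegro et al. (2026) improved the dependence on $\epsilon$ for stationarity by reusing trajectories, with a covering argument and a bound on the variance of importance weights.

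For global optimality under Fisher non-degeneracy, Liu et al. (2020) and Ding et al. (2022) obtained $\tilde O(\epsilon^{-3})$. Fatkhullin et al. (2023) and Mondal and Aggarwal (2024) obtained $\tilde O(\epsilon^{-2})$. The preprint arXiv:2612.38297 identified the defect of these assumptions described in Section 1. It proved convergence guarantees for NPG with the advantage fitted on exploratory actions.

The closest work is Agarwal et al. (2021). Our potential argument and the coin-flip label in (1) come from their analysis, which builds on Even-Dar et al. (2009). Their coverage condition is weaker than Assumption 3, since it allows an arbitrary comparator and is stated through feature covariances. Their approximation term is also smaller, scaling with $\sqrt C$ and having no logarithm. Under Assumptions 1–3, we know of no earlier optimal rate for general smooth policies. Table 1 summarizes the comparison.

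| Method | Policy class | Guarantee | Trajectories | Eigenvalue condition |
|---|---|---|---|---|
| SHARP (Salehkaleybar et al., 2022) | Smooth | FOSP | $O(\epsilon^{-3})$ | No |
| Liu et al. (2020); Ding et al. (2022) | Smooth | Global | $\tilde O(\epsilon^{-3})$ | Yes |
| Fatkhullin et al. (2023); Mondal and Aggarwal (2024) | Smooth | Global | $\tilde O(\epsilon^{-2})$ | Yes |
| Yuan et al. (2023) | Log-linear | Global | $\tilde O(\epsilon^{-2})$ | Yes |
| NPG (Agarwal et al., 2021) | Smooth | Global | $O(\epsilon^{-6})$; order $\epsilon^{-4}$ for fixed $d$ | No |
| This paper | Smooth | Global | $\tilde\Theta(\min\{d\epsilon^{-2},\epsilon^{-4}\})$ | No |

*Table 1: Dependence on $\epsilon$. The global guarantees hold up to an approximation error, and their remaining assumptions differ.*

Alfano et al. (2023) obtained fast iteration rates for general parameterizations, and $\tilde O(\epsilon^{-4})$ samples for shallow networks. They assume that a regression over the whole network is solved at each step and that the iterates are covered. Zanette et al. (2021) reused Monte Carlo data between nearby policies to obtain $\tilde O(\epsilon^{-3})$ with linear features and active exploration.

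Several of our tools are borrowed. Limiting the movement of the policy goes back to Kakade and Langford (2002) and Schulman et al. (2015). Dyadic sums of differences appear in Dwork et al. (2010) and in nested variance reduction (Zhou et al., 2018). The weights in Algorithm 2 are a regularized form of $\ell_1$ Lewis weights (Cohen and Peng, 2015). Including the query in the design, with a leave-one-out analysis, follows Forster and Warmuth (2002). Theorem 2 is a standard Assouad argument on instances like those of Abe and Long (1999). The new step is to bound the path length by the regret, and to use this to make the entire run cost as much as polylogarithmically many regressions.

## 5 Conclusion

For any smooth policy class, compatible approximation and coverage of one optimal policy suffice for global optimization at the minimax rate in $d$ and $\epsilon$. Fisher non-degeneracy is not needed.

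The result has limits. We do not claim optimal dependence on $C$, $B$, $1/(1-\gamma)$, or $\zeta$. Exploration is supplied by the starting distribution. Unlike SHARP, PACE uses checkpoints and batches and needs bounds on the problem constants. It has not been evaluated experimentally.

## Appendix A: Proof of Theorem 1

We use Lemma 1 and the following two lemmas. All three are proved in Appendix D.

**Lemma 2.** Suppose $\alpha\le v\le1$ and $\mathrm{TV}(P_\theta,P_{\theta'})\le v$. With probability at least $1-p'$,
$$\|\mathrm{Fit}(\theta,\theta',v)-(A^\theta-A^{\theta'})\|_1\le544(\alpha+\zeta).$$
The same bound holds for $\|\mathrm{Fit}(\theta,\varnothing,1)-A^\theta\|_1$. The halving loop always ends within $4n$ rounds.

**Lemma 3.** Condition on the history before a batch is drawn. With probability at least $1-p'$,

$$
X\le2\hat X+\delta\quad\text{and}\quad\hat X\le2X+\delta \tag{7}
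$$

for $X=\mathcal D_k(\theta)$ and for $X=\mathcal L_k(\theta,w)$ with any $\|w\|\le W$. In the fresh-batch version this holds at the current iterate $\theta$. In the shared-batch version it holds for all $\|\theta-\theta_0\|\le TW$, and hence at every iterate.

**Step 1: The advantage estimates are accurate.**

A trajectory has more than $H$ steps with probability $\gamma^H\le\delta$. Also, $(1-e^x)^+\le\min\{1,|x|\}$. Therefore

$$
\mathrm{TV}(P_\theta,P_{\vartheta_k})=\mathbb E_{P_{\vartheta_k}}\Big(1-\frac{dP_\theta}{dP_{\vartheta_k}}\Big)^+\le\mathcal D_k(\theta)+\delta .
$$

Suppose all batches so far satisfy (7). Whenever line 8 is executed in phase $k$, either $\theta_t=\vartheta_k$ or $\hat{\mathcal D}_k(\theta_t)\le3\delta$. In both cases,

$$
\mathcal D_k(\theta_t)\le7\delta,\qquad\mathrm{TV}(P_{\theta_t},P_{\vartheta_k})\le8\delta. \tag{8}
$$

One update changes each log-probability by at most $\eta B$, so it increases $\mathcal D_k$ by at most $\eta BH\le\delta$. When phase $k$ ends, we have $\hat{\mathcal D}_k(\vartheta_{k+1})>3\delta$. These facts and (7) give

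$$
\mathcal D_k(\vartheta_{k+1})>\delta,\qquad\mathrm{TV}(P_{\vartheta_{k+1}},P_{\vartheta_k})\le9\delta. \tag{9}
$$

By the triangle inequality, the call in line 6 satisfies the hypothesis of Lemma 2.

There are at most $M$ calls to Fit and at most $M+T$ batches. Given no earlier failure, each fails with probability at most $p'$. So all succeed with probability at least $1-p$. We work on this event from now on.

The function $F_k$ is a sum of at most $q$ outputs of Fit: the initial one, and one for each nonzero binary digit of $k$. Their targets telescope to $A^{\vartheta_k}$. Clipping cannot increase the error, so
$$\|\hat A_k-A^{\vartheta_k}\|_1\le544(\delta+q\zeta).$$
By (1), $\|A^\theta-A^{\theta'}\|_1\le4\,\mathrm{TV}(P_\theta,P_{\theta'})$. Together with (8), this shows that every update $t$ in phase $k$ satisfies

$$
\|\hat A_k-A^{\theta_t}\|_1\le\bar e:=576\delta+544q\zeta. \tag{10}
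$$

**Step 2: The penalized loss is small.**

Write $\Delta_t=\Delta(\theta_t)$, $\psi_t=\psi_{\theta_t}$, and $w_t=w_{\theta_t}$. By Lemma 1, Assumption 2, and the Cauchy–Schwarz inequality,
$$\mathbb E_{P_{\theta_t}}\sum_{h\in I_H}|w_t^\top\psi_t(s_h,a_h)|\le2H\Delta_t+\frac\zeta{1-\gamma}\le2H\Delta_t+H\zeta .$$
The sum lies in $[0,HB]$. By (8), replacing $P_{\theta_t}$ with $P_{\vartheta_k}$ increases its expectation by at most $8HB\delta$. Hence
$$\mathcal L_k(\theta_t,w_t)\le\zeta+\bar e+\lambda(2H\Delta_t+H\zeta+8HB\delta).$$
By (7) and the choice of $u_t$, we have $\mathcal L_k(\theta_t,u_t)\le4\mathcal L_k(\theta_t,w_t)+5\delta$. Define
$$y_t=\Gamma\big(\mathcal L_k(\theta_t,u_t)+\bar e+\delta\big),\qquad\xi=3000(\Lambda\delta+\Gamma q\zeta).$$
Substituting $\lambda=1/(16\Gamma H)$ gives

$$
y_t\le\frac{\Delta_t}2+5\Gamma\bar e+4\Gamma\zeta+\frac\zeta4+2B\delta+6\Gamma\delta\le\frac{\Delta_t}2+\xi. \tag{11}
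$$

**Step 3: The regret is bounded.**

Consider the potential
$$\Phi(\theta)=\frac1{1-\gamma}\sum_{s,a}\mu^*(s,a)\log\frac1{\pi_\theta(a|s)} .$$
It is nonnegative, and $\Phi(\theta_0)\le K$. By Assumption 1, for all $s,a$,

$$
\Big|\log\frac{\pi_{\theta_{t+1}}(a|s)}{\pi_{\theta_t}(a|s)}-\eta u_t^\top\psi_t(s,a)\Big|\le\frac{\beta\eta^2}2\le\eta\delta. \tag{12}
$$

Using (2) and Assumption 3, and then (3) and (10), we obtain
$$\Phi(\theta_t)-\Phi(\theta_{t+1})\ge\eta\big(\Delta_t-\Gamma\|u_t^\top\psi_t-A^{\theta_t}\|_1-\Gamma\delta\big)\ge\eta(\Delta_t-y_t).$$
Summing over $t<T'$ and applying (11) yields

$$
\eta\sum_{t<T'}\Delta_t\le2K+2\xi\eta T',\qquad\eta\sum_{t<T'}y_t\le K+2\xi\eta T'. \tag{13}
$$

**Step 4: The algorithm does not stop too early.**

We claim that $K\le2\xi\eta T'$. If $T'=T$, this follows from (5) and $\xi\ge\Lambda\delta$.

Otherwise, $M$ phases were completed. In each of them, telescope the log-ratio in (4) over the updates of the phase. By (9), (12), and (3),
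$$\delta<\mathcal D_k(\vartheta_{k+1})\le\eta\sum_{t\text{ in phase }k}\Big(\frac{\mathcal L_k(\theta_t,u_t)}\lambda+H\delta\Big)\le16H\eta\sum_{t\text{ in phase }k}y_t .$$
Summing over the phases and using (13),
$$32HK\le M\delta\le16H(K+2\xi\eta T').$$
This proves the claim. Inserting it into (13) gives

$$
\frac1{T'}\sum_{t<T'}\Delta_t\le6\xi. \tag{14}
$$

By (2), the average suboptimality is at most $12\xi=\epsilon+36000q\Gamma\zeta$, as stated.

**Step 5: Cost.**

Each power of two $g$ occurs as $g_k$ for at most $M/g$ indices $k<M$. Hence $\sum_{1\le k<M}g_k\le qM$. The calls to Fit therefore use at most
$$\frac{n_0d_\alpha}{\alpha^2}(1+9q\delta M)=\tilde O\Big(\frac{HK}{\delta^2}\min\Big\{d,\frac{B^2}{\delta^2}\Big\}\Big)$$
trajectories.

Shared batches use at most $Mm=\tilde O(HKBd/\delta^2)$ trajectories. Since $T=O(HK(1+\beta)/\delta^2)$, fresh batches use at most $(M+T)m=\tilde O(HK(1+\beta)B^2/\delta^4)$. Substituting (5) gives both bounds.

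Evaluating $\hat A_k$ at one point requires at most $qn_0$ halving loops, each of polynomial length. The objective in line 8 is convex and $2G$-Lipschitz in $w$, so projected subgradient descent reaches accuracy $\delta$ in $O(B^2/\delta^2)$ iterations. The expected length of a trajectory is $1/(1-\gamma)\le\Lambda$. Thus the expected running time is polynomial. ∎

## Appendix B: Proof of Theorem 2

Let $b=4\epsilon\le1/4$ and $n=\min\{d,\lfloor W^2/b^2\rfloor\}$. The states are $1,\dots,n$ and the actions are $\pm1$. The initial state and every next state are uniform, regardless of the action. For $x\in\{\pm1\}^n$, the reward at $(s,a)$ is Bernoulli with mean $\frac12+bx_sa$.

Take $\pi_\theta(a|s)\propto\exp(a\theta_s/2)$, $\theta_0=0$, and uniform $\pi^e$. Let $\bar a_s$ be the mean action of $\pi_\theta$ at $s$. Then
$$\psi_\theta(s,a)=\tfrac12(a-\bar a_s)e_s,\qquad A^\theta(s,a)=\tfrac12bx_s(a-\bar a_s).$$
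So Assumption 1 holds with $G=L=K_0=1$. Assumption 2 holds with $\zeta=0$ and $w_\theta=bx$, padded with zeros, whose norm is $b\sqrt n\le W$. Finally, $\mu^*(s,a)\le1/n=2\nu(s,a)$.

Consider an algorithm that observes at most $N\le n/(32b^2)$ transitions and outputs $\hat\pi$. Let $N_s$ be the number of observations at state $s$, and put $p_{x,s}=\mathbb E_x\hat\pi(-x_s|s)$. Its expected suboptimality on instance $x$ is $\frac{2b}n\sum_sp_{x,s}$.

Let $x^{(s)}$ be $x$ with coordinate $s$ flipped. By the chain rule, the Kullback–Leibler divergence between the laws of the interaction under $x$ and $x^{(s)}$ is
$$\mathbb E_x[N_s]\cdot2b\log\frac{1+2b}{1-2b}\le16b^2\,\mathbb E_xN_s .$$
Pinsker's inequality gives $p_{x,s}+p_{x^{(s)},s}\ge1-\sqrt{8b^2\mathbb E_xN_s}$. Average over $x$ and $s$ and apply Jensen's inequality. The average of $p_{x,s}$ is then at least
$$\tfrac12\big(1-\sqrt{8b^2N/n}\big)\ge\tfrac14 .$$
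Some instance therefore has expected suboptimality at least $b/2=2\epsilon$. ∎

## Appendix C: Proofs of Corollary 1 and Remark 3

**Corollary 1.** The policy gradient theorem (Sutton et al., 2000) states, in our notation, that
$$\nabla J(\theta)=\mathbb E_{P_\theta}\Big[\sum_{h\in I}A^\theta(s_h,a_h)\psi_\theta(s_h,a_h)\,\Big|\,\sigma=-1\Big].$$
Since $|A^\theta|\le1$, Lemma 1 gives
$$\|\nabla J(\theta)\|\le2G\Big(2H\Delta(\theta)+\frac{\gamma^H}{1-\gamma}\Big)\le2GH\big(2\Delta(\theta)+\delta\big).$$
Average over the iterates and apply (14), with $12\xi=\epsilon$ and $\delta\le\epsilon$. ∎

**Remark 3.** With $M=T$, the loop cannot end early. Step 1 of Appendix A is unchanged. With $\lambda=0$, Step 2 gives $\mathcal L_k(\theta_t,w_t)\le\zeta+\bar e$, and hence $y_t\le\xi$.

In Step 3, replace $\mu^*$ by the discounted occupancy of $\pi'$ from $\rho'$. The performance difference identity then gives
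$$\frac1T\sum_{t<T}\mathbb E_{\rho'}\big[V^{\pi'}-V^{\theta_t}\big]\le\frac K{\eta T}+\xi\le2\xi .$$
The count in Step 5, with $M=T=\tilde O(\epsilon^{-2})$, gives the stated number of trajectories. ∎

## Appendix D: Supplemental Lemmas

### Proof of Lemma 1

At any state $s$, $A^\theta(s,\cdot)$ has mean zero under $\pi_\theta$, and $Q^\theta(s,a)\le V^*(s)$. Hence
$$\mathbb E_{a\sim\pi_\theta}|A^\theta(s,a)|=2\,\mathbb E_{a\sim\pi_\theta}\big[A^\theta(s,a)^+\big]\le2\big(V^*(s)-V^\theta(s)\big).$$
It remains to show that, for every $h$,
$$\mathbb E_{P_\theta}\big[\mathbf 1\{h\in I\}(V^*-V^\theta)(s_h)\big]\le\Delta(\theta).$$
For $h=0$, this is the first inequality in (2). For $h\ge1$, the left side is the increase in $\mathbb ER$ obtained by switching from $\pi_\theta$ to $\pi^*$ at step $h$. The switched policy cannot outperform $\pi^*$, so the increase is at most $\Delta(\theta)$. Summing over $h<H$ completes the proof. ∎

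### Proof of Lemma 2

**The labels.** Let $f=A^\theta-A^{\theta'}$. The mixture law multiplied by $2(\varrho-1)/(\varrho+1)$ is the signed measure $P_\theta-P_{\theta'}$. The pair $z$ has law $\nu$ under both policies. By (1),
$$\mathbb E[Z\mid z]=f(z),\qquad|Z|\le4,\qquad\mathbb EZ^2\le16\,\mathbb E\Big|\frac{\varrho-1}{\varrho+1}\Big|=16\,\mathrm{TV}(P_\theta,P_{\theta'})\le16v .$$
Put $b=(w_\theta,-w_{\theta'})/W$ and $e(z)=f(z)-b^\top x(z)$. Then
$$\|b\|^2\le2,\qquad\|x(z)\|^2\le2B^2,\qquad\mathbb E_\nu e^2\le4\zeta^2 .$$
For $\theta'=\varnothing$, the same bounds hold with $f=A^\theta$, $b=(w_\theta,0)/W$, and $v=1$.

**The weights.** At every stage of the halving loop,

$$
\sum_i\omega_i\ell_i=\operatorname{tr}\Big(\Sigma^{-1}\sum_i\omega_ix_ix_i^\top\Big)\le\min\Big\{2d,\frac{2B^2}{\alpha^2}\Big\}=d_\alpha. \tag{15}
$$

Halving weights decreases $\Sigma$, so no $\ell_i$ ever decreases. If $\omega_i<1$, the condition at its last halving therefore implies $4\omega_i^2\ell_i>d_\alpha/n$. Equivalently, $1/\omega_i<4n\omega_i\ell_i/d_\alpha$. With (15), this gives

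$$
\sum_i\frac1{\omega_i}\le5n. \tag{16}
$$

This sum starts at $n$ and grows by at least one per round, so the loop ends within $4n$ rounds. At the end, $\omega_i^2\ell_i\le d_\alpha/n$ for all $i$.

**One predictor.** Let $\hat f$ be the predictor from line 3. Draw $n$ independent pairs $(z_i,Z_i)$. The weights depend only on the $z_i$, and permuting the points permutes the weights. Put $\hat b=\Sigma^{-1}\sum_{i\le n}\omega_ix_iZ_i$. The prediction at $z_i$ made from the other $n-1$ pairs is $x_i^\top\hat b-\omega_i\ell_iZ_i$. By exchangeability and (15),

$$
\mathbb E\|\hat f-f\|_1\le\frac1n\mathbb E\sum_i|x_i^\top(\hat b-b)|+\frac{4d_\alpha}n+2\zeta. \tag{17}
$$

Write $\|y\|_\Sigma^2=y^\top\Sigma y$. By (16) and the Cauchy–Schwarz inequality,
$$\sum_i|x_i^\top(\hat b-b)|\le\sqrt{5n}\,\|\hat b-b\|_\Sigma .$$
Moreover,
$$\Sigma(\hat b-b)=\sum_i\omega_ix_i\big(Z_i-f(z_i)\big)+\sum_i\omega_ix_ie(z_i)-n\alpha^2b .$$
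We bound the $\Sigma^{-1}$-norm of each of these three terms.

(a) Given the $z_i$, the summands of the first term are independent and centered. Its expected squared norm is
$$\mathbb E\sum_i\omega_i^2\ell_i\operatorname{Var}(Z_i\mid z_i)\le16d_\alpha v .$$

(b) For every vector $y$,
$$\Big|\sum_i\omega_i(y^\top x_i)e(z_i)\Big|\le\|y\|_\Sigma\Big(\sum_i e(z_i)^2\Big)^{1/2}.$$
So the second term has expected norm at most $2\zeta\sqrt n$.

(c) Since $\Sigma\succeq n\alpha^2\mathrm{Id}$, the third term has norm at most $\alpha\sqrt{2n}$.

We have $d_\alpha v/n\le\alpha^2$, and $v\ge\alpha$ then gives $d_\alpha/n\le\alpha$. Substituting into (17),
$$\mathbb E\|\hat f-f\|_1\le\sqrt5\,(4\alpha+2\zeta+\sqrt2\alpha)+4\alpha+2\zeta\le17(\alpha+\zeta).$$

**The median.** Call a predictor good if its error is at most $136(\alpha+\zeta)$. By Markov's inequality, each predictor is good with probability at least $7/8$. By Hoeffding's inequality, at least $3n_0/4$ of them are good, except with probability $e^{-n_0/32}\le p'$.

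At any $z$, at least $n_0/2$ predictors are at least as far from $f(z)$ as the median is. At least $n_0/4$ of these are good. Thus
$$|\mathrm{median}(z)-f(z)|\le\frac4{n_0}\sum_{j\text{ good}}|\hat f_j(z)-f(z)| .$$
Integrating against $\nu$ gives the bound $544(\alpha+\zeta)$. ∎

### Proof of Lemma 3

Given the history, $\vartheta_k$ and $\hat A_k$ are fixed and the trajectories in the batch are independent. The integrands in (3) and (4) take values in $[0,3B]$. It suffices to prove $|\hat X-X|\le X/2+\delta/2$, which implies (7).

**Shared batches.** For a fixed integrand and any $y>0$, Bernstein's inequality gives, with probability at least $1-2e^{-y}$,

$$
|\hat X-X|\le\sqrt{\frac{6BXy}m}+\frac{2By}m\le\frac X2+\frac{5By}m. \tag{18}
$$

The integrand in (3) is $2G$-Lipschitz in $w$ and $2LW$-Lipschitz in $\theta$. The integrand in (4) is $HG$-Lipschitz in $\theta$. Cover the balls $\|w\|\le W$ and $\|\theta-\theta_0\|\le TW$ at radius $\eta W/30$. This takes at most $(1+60T/\eta)^{2d}$ pairs. Moving to the nearest pair changes either integrand by at most
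$$3(\beta+BH)\frac\eta{30}=\frac\delta{10}.$$

Take $y=2d\log(1+60T/\eta)+\log(4/p')$. By (6), $5By/m\le\delta/4$. A union bound shows that (18) holds for both integrands at all net points, with probability at least $1-p'$. For arbitrary parameters, it follows that
$$|\hat X-X|\le\frac{X+\delta/10}2+\frac\delta4+\frac{2\delta}{10}=\frac X2+\frac\delta2 .$$

**Fresh batches.** Here $\theta$ is fixed, and Hoeffding's inequality handles $\mathcal D_k(\theta)$.

For $\mathcal L_k$, set the score to zero at steps outside $I_H$. The integrand is then a sum of $H+1$ absolute values of affine functions of $w$, with weights $1,\lambda,\dots,\lambda$. By the contraction inequality, each absolute value has Rademacher complexity at most $GW/\sqrt m$ over $\|w\|\le W$. Symmetrization and the bounded differences inequality give, with probability at least $1-p'/2$,
$$\sup_{\|w\|\le W}|\hat{\mathcal L}_k-\mathcal L_k|\le\frac{2(1+\lambda H)B}{\sqrt m}+3B\sqrt{\frac{\log(4/p')}{2m}} .$$
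By (6), the right side is at most $\delta/2$. ∎
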